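# How tree-like are varifold distances between integral curves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squared varifold distances between the integral curves of an RNA velocity field have been proposed as estimates of the shortest-path distance in a differentiation tree. The existing guarantee concerns curves that coincide until they branch, which integral curves of a smooth field cannot do. We determine what happens for true integral curves. The four-point condition holds up to a bounded defect exactly when the field separates nearby trajectories exponentially, and the defect does not vanish with the bandwidth. In the simplest example, the limiting geometry is hyperbolic space. We then compute the error of the best tree on $N$ cells, including its leading constant. In the worst case, it is the length over which the flow stretches distances by a factor $N$. For random cells around a tree, it is the length over which one lineage splits into $N$ lineages that the kernel can distinguish. In an isotropic tube, this length is $\log N/\operatorname{div}V$ over an exponentially wide range of bandwidths.

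**Keywords:** varifold · tree · velocity field · Gromov hyperbolicity.

## 1 Introduction

Single-cell RNA sequencing represents each cell of a sample by a point of a Euclidean space, and RNA velocity [10] attaches a direction of motion to this point. When the cells are differentiating, one would like to read the tree of their fates from these data. Maignant, Conrad and von Tycowicz [11] proposed to integrate the velocity field backwards from each cell, to compare the resulting curves as oriented varifolds [8], and to fit a tree to the squared distances. They proved that these squared distances approach a shortest-path distance as the bandwidths vanish, provided the curves are the root paths of a suitably embedded tree. The extended version [12] turns this into an algorithm that integrates a smoothed field, with the same guarantee. However, root paths share initial segments, whereas distinct trajectories of a Lipschitz field never meet. How close to a tree is the varifold distance between actual integral curves, and which features of the field decide it?

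Two parts of metric geometry bear on this question. First, hyperbolicity of geodesic spaces is classically tied to exponential divergence [6], for instance through the flaring condition of Bestvina and Feighn [2]. We prove an equivalence of this kind for the squared varifold distance, which is not even a metric. Second, Gromov [6] showed that $N$ points with four-point defect $\delta$ fit a tree with error $O(\delta\log N)$. Polygons in the hyperbolic plane attain this order (see [14]), and the optimal error can be approximated within a factor $3$ [1]. For integral curves, we identify the leading term of the optimal error, both for the worst sample and for a random one. We work with the maximal error. The mean error behaves differently: Yim [13], following Chatterjee and Sloman [4], bounds it independently of $N$.

Section 2 states the problem. Section 3 characterizes the fields for which the four-point condition nearly holds. Section 4 computes the distance to the closest tree.

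## 2 Description of the problem

Let $\Omega\subset\mathbb R^n$ be a Borel set, whose points we call cells. Let $V:\Omega\to\mathbb R^n$ be a field with $\|V\|\ge1$, and put $\vec t=V/\|V\|$. As in [11], the two bandwidths are comparable: we write $\sigma_x=\sigma$ and $\sigma_t=\sigma/\beta$ with $\beta>0$ fixed.

**Assumption 1.** *Cells progress through stages. There is a $1$-Lipschitz function $h:\Omega\to[0,\ell]$, and for each cell $x$ a $C^1$ curve $\gamma_x:[0,h(x)]\to\Omega$, such that*
$$\gamma_x'=V(\gamma_x),\qquad h(\gamma_x(s))=s,\qquad \gamma_x(h(x))=x.$$

**Assumption 2.** *The field is regular. The map $\iota(x)=(x,\beta\vec t(x))$ is $a$-Lipschitz. Moreover $(\iota\circ\gamma_x)'=U(\gamma_x)$ for an $L$-Lipschitz map $U:\Omega\to\mathbb R^{2n}$ with $\|U\|\le a$, whose first $n$ components are $V$.*

The function $h$ is a pseudotime. We call $\Sigma_s=h^{-1}(s)$ a section, and $\Sigma_0$ plays the role of the root. Assumption 2 holds whenever $\Omega$ is bounded and $V$ is $C^2$ near its closure. Writing $\rho_{xy}(s)=\|\gamma_x(s)-\gamma_y(s)\|$, Grönwall's lemma gives
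$$\rho_{xy}(s)\le e^{L|t-s|}\rho_{xy}(t).\tag{1}$$
These two assumptions hold throughout. The third will be shown to be necessary.

**Assumption 3.** *Nearby trajectories separate exponentially. There are $\theta,r>0$ such that*
$$\rho_{xy}(t)\le r\ \text{ and }\ 0\le s\le t-\theta\quad\Longrightarrow\quad\rho_{xy}(s)\le e^{-(t-s)/\theta}\rho_{xy}(t).$$

Decreasing $r$, we always take $Lr\le1$. We call a bandwidth *admissible* if
$$10\,\sigma\le\min\Big(\frac{\theta}{1+L\ell},\frac{r\theta}{\theta+\ell}\Big).$$

We measure the tree-likeness of a dissimilarity $D$ on $\Omega$ in two ways. Its *four-point defect* is the least $\delta$ such that, for all cells,
$$D(x,y)+D(z,u)\le\max\big(D(x,z)+D(y,u),\,D(x,u)+D(y,z)\big)+2\delta.$$
The *tree error* of a finite set $S\subset\Omega$ is
$$E(S)=\inf_T\max_{x,y\in S}|D(x,y)-d_T(x,y)|.$$
The infimum runs over all weighted trees and all placements of $S$ on their nodes. It therefore bounds the error of every tree-fitting method from below.

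Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $a$. In particular, they depend on neither $\ell$ nor $n$.

## 3 Distances between integral curves as oriented varifolds

Let $\mu_x$ be the oriented varifold of $\gamma_x$. For the Gaussian kernel of [11], we normalize the inner product as
$$K(x,y)=\frac{\langle\mu_x,\mu_y\rangle_{W^*}}{\sqrt\pi\,\sigma}=\frac1{\sqrt\pi\,\sigma}\int_0^{h(x)}\!\!\int_0^{h(y)}e^{-\|\Gamma_x(t)-\Gamma_y(s)\|^2/\sigma^2}v_x(t)v_y(s)\,ds\,dt,$$
where $\Gamma_x=\iota\circ\gamma_x$ and $v_x=\|\gamma_x'\|$. Our dissimilarity is
$$D(x,y)=\frac{\|\mu_x-\mu_y\|_{W^*}^2}{\sqrt\pi\,\sigma}=K(x,x)+K(y,y)-2K(x,y),$$
and $\delta(\sigma)$ denotes its four-point defect.

The kernel measures length with the weight $\omega=\|V\|^2/\|U\|$, which is $CL$-Lipschitz and takes values in $[1/a,a]$. We set
$$H_x(t)=\int_0^t\omega(\gamma_x(s))\,ds,\qquad H(x)=H_x(h(x)),$$
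and call $H(x)$ the *height* of $x$. Along a straight trajectory, height is arc length.

**Proposition 1.**

1. *Under Assumption 3, $\delta(\sigma)\le C\theta$ for every admissible $\sigma$.*
2. *Conversely, let $\delta>0$. If $\delta(\sigma)\le\delta$ for all small $\sigma$, then Assumption 3 holds for some $r>0$ and some $\theta\le C\delta(1+L\delta)$.*
3. *If $\Sigma_\ell$ contains a connected set with more than one point, then $\delta(\sigma)\ge c\min(\ell,1/L)$ for all small $\sigma$.*

The first two statements form an equivalence with constants independent of $\ell$. The third shows that the asymptotic four-point condition of [11] fails for a continuum of cells. The proof rests on two lemmas.

**Lemma 1.** *Let $b=\min(h(x),h(y))$ and $\eta=\sigma(1+L\ell)$. Then*
$$\Big|K(x,y)-\int_0^b\omega(\gamma_x(t))\,g(t)\,dt\Big|\le C\eta,$$
*where $g(t)$ depends on $x,y,t$ only through the pair $(\gamma_x(t),\gamma_y(t))$. With $\rho=\rho_{xy}(t)$, it satisfies*
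$$\operatorname{erfc}(a\rho/\sigma)\le g(t)\le\min\big(1,Ce^{-c\rho^2/\sigma^2}\big).\tag{2}$$

*Proof.* Since $h$ is $1$-Lipschitz, $\|\Gamma_x(t)-\Gamma_y(s)\|\ge|t-s|$. The region outside $[0,b]^2$ thus contributes at most $C\sigma$ to $K$.

Fix $t\in[0,b]$. For $t+u\in[0,b]$, put $Z(u)=\Gamma_y(t+u)-\Gamma_x(t)$ and $R=|u|+\rho$. We have $\|Z\|\ge\max(|u|,\rho-a|u|)$, hence $\|Z\|\ge R/(2+a)$. For all real $u$, define
$$\Phi(u)=\max\Big(\|Z(0)+uU(\gamma_x(t))\|,\frac R{2+a}\Big),\qquad g(t)=\frac{\|U(\gamma_x(t))\|}{\sqrt\pi\,\sigma}\int_{\mathbb R}e^{-\Phi(u)^2/\sigma^2}du.$$
The two entries of the maximum give the two upper bounds in (2). The inequality $\Phi(u)\le a\rho+|u|\,\|U(\gamma_x(t))\|$ gives the lower bound.

By Assumption 2, $\big|\|Z\|-\Phi\big|\le CLR^2$ and $|v_y(t+u)-v_x(t)|\le CLR$. Both $\|Z\|$ and $\Phi$ are at least $cR$, so the mean value theorem yields
$$\big|e^{-\|Z\|^2/\sigma^2}v_y(t+u)-e^{-\Phi^2/\sigma^2}v_x(t)\big|\le CL\sigma\,e^{-cR^2/\sigma^2}.$$
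Replacing the first integrand by the second therefore changes $K$ by at most $CL\sigma\ell$. Extending the range of $u$ to $\mathbb R$ costs at most $C\sigma$ after integration in $t$, because $\Phi\ge c|u|$. The result is the stated integral. ∎

Let $m(x,y)$ be the last stage $t\le\min(h(x),h(y))$ at which $\rho_{xy}(t)\le\sigma$, or $0$ if there is none. A *chain* is a sequence of cells $x_0,\dots,x_p$ with $p\ge1$. Its *level* is $\min_iK(x_i,x_{i+1})$.

**Lemma 2.** *Suppose that Assumption 3 holds and that $\sigma$ is admissible.*

- **(a)** *$|K(x,y)-H_x(m(x,y))|\le C\theta$. In particular, $|K(x,x)-H(x)|\le C\theta$ and $K(x,y)\le H(x)+C\theta$.*
- **(b)** *If $\rho_{xy}(t)\le\min(\alpha\sigma,r)$ with $\alpha\ge1$, then $K(x,y)\ge H_x(t)-C\theta(1+\log\alpha)$.*
- **(c)** *There is $C_1=C_1(a)$ such that $K(x,y)\ge H_x(t)+C_1\theta$ implies $h(y)\ge t$ and $\rho_{xy}(t)\le\sigma$.*
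- **(d)** *If $\rho_{xy}(t)\le r$, then $|H_x(s)-H_y(s)|\le C\theta$ for all $s\le t$.*
- **(e)** *A chain of level $\kappa$ satisfies $K(x_0,x_p)\ge\kappa-C\theta\log(2p)$.*

*Proof.* Write $m=m(x,y)$. For $t\le m-\theta$, Assumption 3 and (2) give $1-g(t)\le Ce^{-(m-t)/\theta}$. For $m+\theta\le t\le b$ we have $\rho_{xy}(m)\ge\sigma$, so $\rho_{xy}(t)\ge\min(r,\sigma e^{(t-m)/\theta})$. Hence $g(t)\le C\sigma/r+Ce^{-(t-m)/\theta}$. Integrating these bounds in Lemma 1 proves (a), since $\eta$ and $\ell\sigma/r$ are at most $\theta$.

In (b), Assumption 3 gives $m\ge t-\theta(1+\log\alpha)$, and we apply (a). In (c), part (a) gives $m\ge t+\theta$ if $C_1$ is large, and we apply Assumption 3. For (d), the difference is at most $a\theta+CL\int_\theta^\infty re^{-u/\theta}du\le C\theta$.

For (e), first take a chain $x,y,z$. By symmetry, assume $t=m(x,y)\le m(y,z)$. If $t<\theta$, the level is at most $C\theta$, while $K\ge0$. Otherwise $\rho_{xz}(t-\theta)\le2\sigma$, so (a) and (b) give $K(x,z)\ge K(x,y)-C\theta$. In both cases,
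$$K(x,z)\ge\min\big(K(x,y),K(y,z)\big)-C\theta.\tag{3}$$
The general case follows by halving the chain repeatedly, as in [6]. ∎

*Proof of Proposition 1.* Given four cells, we may assume that $K(x,z)$ is the largest of $K(x,z)$, $K(x,u)$, $K(y,z)$ and $K(y,u)$. Two applications of (3) give
$$K(x,y)+K(z,u)\ge K(y,z)+K(x,u)-C\theta,$$
which is the first statement.

For the other two, drop Assumption 3. Take cells $x,y$ and a stage $t\le b$. Put $z=\gamma_x(t)$ and $o=\gamma_x(0)$. Since $\mu_o=0$, the four-point condition gives $K(z,y)\ge\min(K(x,z),K(x,y))-\delta(\sigma)$. By Lemma 1,
$$\min\Big(\int_0^t\omega\,(1-g),\ \int_t^b\omega\,g\Big)\le\delta(\sigma)+C\eta.$$
Let $R=\alpha\sigma$, with $\alpha=\alpha(a)$ large. By (2), $g\le1/2$ where $\rho=\rho_{xy}$ is at least $R$, and $g\ge c$ where $\rho\le eR$. In terms of Lebesgue measure,
$$\min\big(|\{s\le t:\rho(s)\ge R\}|,\ |\{s\ge t:\rho(s)\le eR\}|\big)\le C_2(\delta(\sigma)+\eta).\tag{4}$$

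For the third statement and small $\sigma$, connectedness provides $x,y\in\Sigma_\ell$ at distance $\sqrt e\,R$. By (1), $R\le\rho\le eR$ on a final interval of length $\min(\ell,1/(2L))$. Apply (4) at its midpoint and note that $\eta\to0$.

For the second statement, put $\tau=5C_2\delta$. There is $r_1>0$ such that the right side of (4) is less than $\tau/2$ whenever $R\le r_1$. Let $r=r_1e^{-L\tau}$ and suppose $0<\rho(t)\le r$. (If $\rho(t)=0$, then $\rho$ vanishes identically.) Let $\rho_j$ be a median of $\rho$ on $I_j=[t-(j+1)\tau,t-j\tau]$, for those $I_j$ contained in $[0,t]$. By (1), $\rho_0\le e^{L\tau}\rho(t)\le r_1$.

If $\rho_j\le r_1$ and $\rho_{j+1}\ge\rho_j/e$, then (4) fails for $R=\rho_j/e$ at the common endpoint of $I_j$ and $I_{j+1}$. By induction, $\rho_j\le e^{-j}\rho_0$. For $s\le t-\tau$, take $j=\lfloor(t-s)/\tau\rfloor-1$. All of $I_j$ lies within $2\tau$ of $s$, so
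$$\rho(s)\le e^{2L\tau}\rho_j\le e^{3L\tau+2-(t-s)/\tau}\rho(t).$$
This gives Assumption 3 with $\theta=3\tau(1+L\tau)$. ∎

Lemma 2 also shows what replaces the tree. Consider the *isotropic tube*
$$\Omega=[0,\ell]\times[-w,w]^d,\qquad V(s,y)=(1,\lambda y),\qquad h(s,y)=s,\tag{5}$$
with $w\le1$ and $\lambda>0$. Here $\theta=1/\lambda$ and $H=s+O(1)$. Send $(s,y)$ to the point $(\xi,\zeta)=(ye^{-\lambda s}/\sigma,\ e^{-\lambda s})$ of the upper half-space. For cells whose trajectories start within $\sigma/2$ of the origin, $e^{-\lambda m}=\max(\zeta,\zeta',\|\xi-\xi'\|)$. Hence
$$D=\frac1\lambda\log\frac{\max(\zeta,\zeta',\|\xi-\xi'\|)^2}{\zeta\zeta'}+O(1)=\frac1\lambda\,d_{\mathbb H^{d+1}}+O(1),$$
uniformly in $\ell$ and in admissible $\sigma$. The middle expression is a form of the cone metric of [3]. Hyperbolic geometry has been chosen as a model for single-cell data in [9]. Here the varifold distance produces it from the dynamics, with curvature $-\lambda^2$.

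## 4 Approximation by a shortest-path distance

From now on, Assumption 3 holds, $\sigma$ is admissible, and sample sizes satisfy $N\ge3$. We state three results and then prove them.

The first concerns the worst sample. Let
$$\Lambda_N=\sup\Big\{H(x)-H_x(s):\ h(x)=h(y)\ge s,\ \ \|x-y\|\le\frac r2,\ \ \rho_{xy}(s)>\frac{\|x-y\|}N\Big\},$$
with $\sup\emptyset=0$. This is the greatest length over which two nearby trajectories separate by a factor less than $N$. Let $\Lambda_N'$ be the same supremum restricted to pairs joined within their section by a curve of length at most $2\|x-y\|$. The two agree if, for instance, the sections are convex.

**Proposition 2.** *For each $N$ and all sufficiently small $\sigma$,*
$$\Lambda_N'-C\theta\log\log N\le\sup_{|S|\le N}E(S)\le\Lambda_N+C\theta.$$
*The upper bound holds as soon as $N\sigma\le r$.*

The second concerns a random sample from an arbitrary Borel probability measure $\nu$ on $\Omega$. Define the set of apparent descendants of a cell, and the set of cells whose descendants have mass at least $1/M$, by
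$$\mathcal D(z)=\{y:\ h(y)\ge h(z),\ \|\gamma_y(h(z))-z\|\le\sigma\},\qquad\Omega_M=\{z:\ \nu(\mathcal D(z))\ge1/M\}.$$
The *gap* of a chain is its level minus $K(x_0,x_p)$. For any set $S$, let $G(S)\ge0$ be the supremum of the gaps of the chains in $S$, with $G(\emptyset)=0$.

**Proposition 3.** *Let $S$ consist of $N$ independent cells with law $\nu$. With probability at least $1-(2+a\ell/\theta)/N$,*
$$G\big(\Omega_{N/(2\log N)}\big)-C\theta\log\log N\le E(S)\le G(\Omega_{eN})+C\theta\log\log N.$$

The third evaluates these deterministic bounds. We say that $(\Omega,\nu)$ is a *thickened tree* with $k$ fates if the following hold for some $B\ge1$.

- $\Omega$ is the union of the images of maps $\Psi_1,\dots,\Psi_k$ defined on $[0,\ell]\times[-w,w]^d$, where $\ell\ge2$ and $2B\sqrt d\,w\le r$. Each $\Psi_j(s,\cdot)$ is a $B$-bi-Lipschitz map into $\Sigma_s$.
- The curve $s\mapsto\Psi_j(s,y(s))$ is a trajectory whenever $y_i'=\lambda_{ji}(s)y_i$ for all $i$. The rates $\lambda_{ji}:\mathbb R\to[1/B,B]$ are continuous.
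- $\nu$ is the law of $\Psi_j(s,y)$, where $(j,s,y)$ has density between $1/B$ and $B$ with respect to the uniform law.

For an example, take a positive diagonal matrix $A$ and axes $f_j:[0,\infty)\to\mathbb R^d$ whose first three derivatives are bounded. Require that $f_i-f_j$ solves $z'=Az$ on $[0,s]$ whenever $\|f_i(s)-f_j(s)\|<1$. Put $\Psi_j(s,y)=(s,f_j(s)+y)$ and $V(\Psi_j(s,y))=(1,f_j'(s)+Ay)$. For small $w$, these formulas define the same smooth field wherever two tubes come close. All our assumptions then hold with constants independent of $\ell$ and $w$. One obtains a fork with $d=1$ and axes $\pm f$, where $f$ is increasing and equals $e^{A(s-s_0)}$ up to stage $s_0$. Hartman's $C^1$ linearization of smooth flows near a source [7] gives examples with nonlinear transverse dynamics.

For $s\le u$ and $M\ge1$, set
$$\varphi_j(s,u)=\sum_{i=1}^d\Big(\log\frac w\sigma-\int_s^u\lambda_{ji}\Big)_+,\qquad s_{j,M}(u)=\max\{s\le u:\ \varphi_j(s,u)\le\log M\}.$$
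Up to constants, $e^{\varphi_j(s,u)}$ is the number of balls of radius $\sigma$ needed to cover the ancestors at stage $s$ of the cells of fate $j$ and stage $u$. Such counts are familiar from self-affine geometry [5]. Finally, let $H_j(s)=H(\Psi_j(s,0))$, extended by $0$ for $s<0$.

**Proposition 4.** *On a thickened tree, with the probability given in Proposition 3,*
$$E(S)=F_N+O(\log\ell+\log\log N),\qquad F_M=\max_j\sup_{0\le u\le\ell}\big[H_j(s_{j,M}(u))-H_j(s_{j,1}(u))\big].$$
*The implied constant depends only on $a,\theta,k,d$ and $B$.*

All three proofs pass through the gap, by means of the following auxiliary lemma. Its upper bound is Gromov's tree construction [6].

**Lemma 3.** *If $|S|\le N$, then $G(S)-C\theta\log\log N\le E(S)\le G(S)+C\theta$.*

*Proof.* By Lemma 2(a), $K(x,y)\le K(x,x)+C_3\theta$ for some $C_3=C_3(a)$. A chain with equal endpoints therefore has gap at most $C_3\theta$. In any other chain we may delete repetitions without lowering the level. By Lemma 2(e), $G=G(S)\le C\theta\log N$.

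Let $K^*(x,y)$ be the largest level of a chain from $x$ to $y$ in $S$. Then $K^*(x,z)\ge\min(K^*(x,y),K^*(y,z))$. Gluing segments $[0,K^*(x,x)]$ along their initial parts $[0,K^*(x,y)]$ thus produces a tree, in which their endpoints are at distance
$$d^*(x,y)=K^*(x,x)+K^*(y,y)-2K^*(x,y).$$
We have $0\le K^*-K\le G$, and $K^*-K\le C_3\theta$ on the diagonal. So $-2C_3\theta\le D-d^*\le2G$. Attaching each cell by a further edge of length $G/2$ proves the upper bound.

Now suppose $G>0$, and let $T$ be any tree with error $\varepsilon$, viewed as a geodesic space. Choose a chain of level $\kappa$ and gap $G$. Around $x_i$, take the closed ball of $T$ with radius
$$R(x_i)=K(x_i,x_i)-\kappa+C_3\theta+\varepsilon/2\ge0.$$
Since $d_T(x_i,x_{i+1})\le D(x_i,x_{i+1})+\varepsilon\le R(x_i)+R(x_{i+1})$, consecutive balls meet. Their union is connected, so it contains the geodesic from $x_0$ to $x_p$.

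This geodesic has length at most $R(x_0)+R(x_p)+2G$. A part of it of length at most $2G$ therefore joins the first ball to the last. Cut this part into $q=\lceil G/\theta\rceil$ equal pieces. For each division point choose the centre of a ball containing it, obtaining $z_0=x_0,z_1,\dots,z_q=x_p$. Then
$$D(z_i,z_{i+1})\le R(z_i)+R(z_{i+1})+2\theta+\varepsilon,$$
which gives $K(z_i,z_{i+1})\ge\kappa-\varepsilon-C\theta$. By Lemma 2(e), $G\le\varepsilon+C\theta\log(2q)$, and $q\le C\log N$. ∎

*Proof of Proposition 2.* Take a chain of distinct cells of $S$, of level $\kappa$, and let $t=\min_im(x_i,x_{i+1})-\theta$. If $t<0$, its gap is at most $\kappa\le C\theta$. Otherwise the cells $z_i=\gamma_{x_i}(t)$ have consecutive distances at most $\sigma$, so they lie within $N\sigma\le r$ of each other. By Lemma 2(d), the functions $H_{x_i}$ agree on $[0,t]$ up to some $C_4\theta$. By Lemma 2(a), $\kappa\le H(z_0)+C\theta$.

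If $H(z_0)\le\Lambda_N+3C_4\theta$, the gap is at most $\Lambda_N+C\theta$. Otherwise choose $s$ with $H(z_0)-H_{x_0}(s)=\Lambda_N+3C_4\theta$. Then $H(z_i)-H_{x_i}(s)>\Lambda_N$ for all $i$, so $\rho_{x_ix_{i+1}}(s)\le\sigma/N$. Summing gives $\rho_{x_0x_p}(s)\le\sigma$. By Lemma 2(b), the gap is again at most $\Lambda_N+C\theta$. Lemma 3 gives the upper bound.

For the lower bound, we may assume $\Lambda_N'>\theta$. Choose $x,y,s$ within $\theta$ of this supremum, and let $\sigma\le\|x-y\|/N$. Cut the curve joining $x$ and $y$ into $J=\lfloor\|x-y\|/(N\sigma)\rfloor$ equal arcs, each of length at most $4N\sigma$. Since $\rho_{xy}(s)>J\sigma$, the endpoints of some arc have trajectories more than $\sigma$ apart at stage $s$.

Place $N$ equally spaced cells on that arc, including its endpoints. Consecutive cells are at most $6\sigma$ apart. By Lemma 2(b,d), they form a chain of level at least $H(x)-C\theta$. By Lemma 2(c,d), its endpoints satisfy $K\le H_x(s)+C\theta$. Its gap is at least $\Lambda_N'-C\theta$, and Lemma 3 concludes. ∎

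*Proof of Proposition 3.* By Lemma 3, it suffices to bound $G(S)$.

We begin with the lower bound. Put $M=N/(2\log N)$. We may assume that $G(\Omega_M)$ exceeds a large multiple of $\theta$. Fix a chain $z_0,\dots,z_p$ in $\Omega_M$, of level $\kappa$ and gap at least $G(\Omega_M)-\theta$. All its heights are at least $\kappa-C\theta$, so Lemma 2(b) gives
$$K(z_i,y)\ge\kappa-C\theta\qquad\text{for all }y\in\mathcal D(z_i).\tag{6}$$
Whenever two non-consecutive members have a common apparent descendant, delete the members between them. By (6) and (3), each new link has $K\ge\kappa-C\theta$. This loss does not accumulate, since each link is estimated directly from (6). When no deletion is possible, $\mathcal D(z_0),\mathcal D(z_2),\dots$ are disjoint, so at most $2M$ members remain.

Except with probability $2Me^{-N/M}\le1/N$, each remaining $\mathcal D(z_i)$ contains a sampled cell $y_i$. By (6) and (3), the $y_i$ form a chain of level at least $\kappa-C\theta$, and
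$$K(z_0,z_p)\ge\min\big(\kappa,K(y_0,y_p)\big)-C\theta.$$
As $\kappa-K(z_0,z_p)$ is a large multiple of $\theta$, the minimum is its second entry. Hence $G(S)\ge G(\Omega_M)-C\theta$.

For the upper bound, let $\kappa\in[0,a\ell]$ be a multiple of $\theta$. If $H(x)\ge\kappa$, let $x^\kappa$ be the point of height $\kappa$ on $\gamma_x$, and call $x$ *sparse* if $x^\kappa\notin\Omega_{eN}$. Put $q=\lceil2\log N\rceil$. Consider sequences $X_0,\dots,X_q$ of distinct sparse sampled cells with $X_{i+1}\in\mathcal D(X_i^\kappa)$ for all $i<q$. Integrating out the last cell first, and so on, their expected number is at most
$$N^{q+1}(eN)^{-q}\le1/N.$$
Except with probability $(1+a\ell/\theta)/N$, there is no such sequence for any $\kappa$.

On this event, take a chain of distinct sampled cells, of level $\kappa_0$. Enlarge $C_1$ to exceed the constant in Lemma 2(a). We may assume $\kappa_0\ge C_1\theta$, and we let $\kappa$ be the largest multiple of $\theta$ not exceeding $\kappa_0-C_1\theta$. By Lemma 2(a,c), every $x_i^\kappa$ exists and $x_{i+1}\in\mathcal D(x_i^\kappa)$. So the chain has at most $q$ consecutive sparse members.

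If all members are sparse, the gap is at most $C\theta\log q$. Otherwise let $z_1,\dots,z_l\in\Omega_{eN}$ be the points $x_i^\kappa$ of the non-sparse members, in order. We have $K(x_i,x_i^\kappa)\ge\kappa-C\theta$. By Lemma 2(e), the chain $x_0,z_1,\dots,z_l,x_p$ has level at least $\kappa-C\theta\log q$. It follows that
$$K(z_1,z_l)\ge\kappa-C\theta\log q-G(\Omega_{eN}),$$
by the definition of $G$, or by Lemma 2(a) if $l=1$. Two applications of (3) now bound the original gap by $G(\Omega_{eN})+C\theta\log q$. ∎

*Proof of Proposition 4.* Here constants may depend on $a,\theta,k,d$ and $B$. Wherever it is positive, $\varphi_j(\cdot,u)$ has slope at least $1/B$. Therefore
$$F_1=0,\qquad F_M\le F_{\alpha M}\le F_M+aB\log\alpha\quad(\alpha\ge1).\tag{7}$$
By Proposition 3, it suffices to prove that $G(\Omega_M)=F_M+O(\log\ell)$ for all $M\ge1$.

For $z\in\Sigma_s$ and $u\ge s$, let $P_j(z,u)$ be the proportion of points $y$ of the cube with $\Psi_j(u,y)\in\mathcal D(z)$. Then $\nu(\mathcal D(z))$ is within a factor $B$ of $\frac1{k\ell}\sum_j\int_s^\ell P_j(z,u)\,du$. The backward flow maps the cube linearly onto the box $Q_j(s,u)$ with half-sides $w\exp(-\int_s^u\lambda_{ji})$. Comparing each side with $\sigma$ gives
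$$P_j(z,u)\le Ce^{-\varphi_j(s,u)},\qquad\text{and}\qquad P_j(z,u)\ge ce^{-\varphi_j(s,u)}\ \text{ if }z\in\Psi_j(s,Q_j(s,u)).\tag{8}$$

For the upper bound, let $z\in\Omega_M\cap\Sigma_s$. Some $P_j(z,u)$ is at least $1/(BM)$. Thus some $x=\Psi_j(u,y)$ belongs to $\mathcal D(z)$, and $s\le s_{j,CM}(u)$ by (8). Lemma 2(b,d) gives $K(z,x)\ge H(z)-C$ and $H(z)\le H_j(s)+C$.

Let $e_j=\Psi_j(\ell,0)$ be the tip of the axis. If $s_{j,1}(u)\ge0$, then $\gamma_x$ is within $\min(C\sigma,r)$ of the axis at that stage. Hence $K(x,e_j)\ge H_j(s_{j,1}(u))-C$, which also holds trivially if $s_{j,1}(u)<0$. With (3) and (7), we obtain
$$K(z,e_j)\ge H(z)-F_M-C.$$
Assign such a tip to every cell of $\Omega_M$. In a chain of level $\kappa$, two members with the same tip then have $K\ge\kappa-F_M-C$. Using these links as shortcuts leaves at most $2k$ members. Lemma 2(e) gives $G(\Omega_M)\le F_M+C$.

For the lower bound, put $M'=M/(\alpha\ell)$ with $\alpha$ a large constant. If $M'<1$ or $\sigma\ge w$, then $F_M=O(\log\ell)$ and we are done. Otherwise choose $j,u$ within $1$ of the supremum defining $F_{M'}$, and let $s=s_{j,M'}(u)-B^2$. If $s<0$, then $F_{M'}\le C$ and (7) concludes. So assume $s\ge0$.

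For $u'\in[u-1,u]$, we have $Q_j(s,u)\subset Q_j(s,u')$ and $\varphi_j(s,u')\le\log M'$. By (8), every point $z$ of $Z=\Psi_j(s,Q_j(s,u))$ satisfies
$$\nu(\mathcal D(z))\ge c/(\ell M')\ge1/M.$$
So $Z\subset\Omega_M$. Since $Z$ is connected, Lemma 2(b,d) joins any two of its points by a chain in $Z$ of level at least $H_j(s)-C$.

Write $s_1=s_{j,1}(u)$ and choose $i$ with $w\exp(-\int_{s_1}^u\lambda_{ji})=\sigma$. Let $z,z'\in Z$ correspond to the centre of the box and to the centre of a face orthogonal to the $i$-th axis. For $t\in[0,s]$ with $t\ge s_1$, we have $\rho_{zz'}(t)\ge\sigma e^{(t-s_1)/B}/B$. Hence $m(z,z')\le\max(0,s_1)+C$, and $K(z,z')\le H_j(s_1)+C$. Therefore $G(\Omega_M)\ge F_{M'}-C\ge F_M-C\log\ell$. ∎

The formula is especially simple for one straight tube with $V(s,y)=(1,Ay)$, where $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $0<\lambda_1\le\dots\le\lambda_d$. Let $t_M$ be the least $t\ge0$ with $\sum_i(\log(w/\sigma)-\lambda_it)_+\le\log M$. Then
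$$F_N=\min(\ell,t_1)-\min(\ell,t_N).$$
If $t_1\le\ell$, this is a piecewise linear function of $\log N$. Its successive slopes are
$$\frac1{\lambda_1},\quad\frac1{\lambda_1+\lambda_2},\quad\dots,\quad\frac1{\lambda_1+\dots+\lambda_d},$$
until it reaches the value $t_1$ at $N=(w/\sigma)^d$. When $\log N$ and $\log(w/\sigma)$ grow proportionally to $\ell$, the quantity $F_N$ does too, while the remainder is only $O(\log\ell)$.

In particular, for the isotropic tube (5) with small $w$,
$$E(S)=\frac{\log N}{\operatorname{div}V}+O(\log\ell+\log\log N)\qquad\text{whenever}\qquad we^{-\lambda\ell}\le\sigma\le wN^{-1/d}.$$
Within this range, reducing the bandwidth does not improve the leading term, and sampling more cells makes it worse. By Proposition 2, the worst sample has leading term $\min(\ell,\log N/\lambda)$ for small $\sigma$. In a long tube this is $d$ times larger.

## 5 Conclusion

Squared varifold distances between integral curves have a bounded four-point defect exactly when the field separates trajectories exponentially. Their distance to the closest tree is then set by the expansion of the flow: by its slowest rate for the worst sample, and by the whole spectrum of rates for a random one. Propositions 2 and 3 apply to all separating fields, whereas the closed formula of Proposition 4 requires linearizable tubes. We have treated the field as known and have measured the fit of distances. The effect of estimating the field, and the topology returned by a particular algorithm, remain to be studied.

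## References

1. Agarwala, R., Bafna, V., Farach, M., Paterson, M., Thorup, M.: On the approximability of numerical taxonomy (fitting distances by tree metrics). SIAM J. Comput. 28 (1999)
2. Bestvina, M., Feighn, M.: A combination theorem for negatively curved groups. J. Differential Geom. 35 (1992)
3. Bonk, M., Schramm, O.: Embeddings of Gromov hyperbolic spaces. Geom. Funct. Anal. 10 (2000)
4. Chatterjee, S., Sloman, L.: Average Gromov hyperbolicity and the Parisi ansatz. Adv. Math. 376 (2021)
5. Falconer, K.J.: The Hausdorff dimension of self-affine fractals. Math. Proc. Cambridge Philos. Soc. 103 (1988)
6. Gromov, M.: Hyperbolic groups. In: Essays in Group Theory. Springer (1987)
7. Hartman, P.: On local homeomorphisms of Euclidean spaces. Bol. Soc. Mat. Mexicana 5 (1960)
8. Kaltenmark, I., Charlier, B., Charon, N.: A general framework for curve and surface comparison and registration with oriented varifolds. In: CVPR (2017)
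9. Klimovskaia, A., Lopez-Paz, D., Bottou, L., Nickel, M.: Poincaré maps for analyzing complex hierarchies in single-cell data. Nat. Commun. 11 (2020)
10. La Manno, G., et al.: RNA velocity of single cells. Nature 560 (2018)
11. Maignant, E., Conrad, T., von Tycowicz, C.: Tree inference with varifold distances. arXiv:2507.11313 (2025)
12. Maignant, E., Conrad, T., von Tycowicz, C.: VeloTree: Inferring single-cell trajectories from RNA velocity fields with varifold distances. arXiv:2604.02380 (2026)
13. Yim, J.-H.: A square-root tree-likeness bound from average hyperbolicity. arXiv:2609.18023 (2026)
14. Yim, J.-H., Gilbert, A.C.: Fitting trees to $\ell_1$-hyperbolic distances. arXiv:2409.01010 (2024)
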